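\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\iid{\overset{\textnormal{iid}}{\sim}}
\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}
\def\Acal{\mathcal{A}}
\def\cube{[0,1]^d}
\def\Dn{D^{(n)}}
\def\eps{\varepsilon}

\title{A short proof of optimal posterior contraction for\\
Besov-Laplace priors in binary classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Giordano, according to which rescaled Besov-Laplace priors recover a spatially inhomogeneous classification surface in $B^\alpha_{11}(\cube)$, $\alpha>d$, at the minimax rate $n^{-\alpha/(2\alpha+d)}$. We give an elementary proof, which also yields an exponential bound at every sample size. Following Walker's summability method, we divide the space of wavelet coefficients into boxes. H\"older's inequality bounds the posterior mass of each box, and the sum over boxes is bounded by a product of geometric series. No tests, sieves, entropy bounds or concentration inequalities are used. The true surface takes values in $(0,1)$, as the original proof requires. The original statement does not exclude the value $1$, and we show by an example that it fails without this correction.
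\end{abstract}

\section{Introduction}

In binary classification, one observes covariates $X_1,\dots,X_n$ with labels $Y_1,\dots,Y_n\in\{0,1\}$, and wishes to learn the classification surface $f(x)=\Pr(Y=1|X=x)$. This surface may vary slowly over most of the covariate space and sharply in a few places. Spatial inhomogeneity of this kind is commonly described by the Besov spaces $B^\alpha_{11}$ \cite{DJ98}. The corresponding Bayesian models are the Besov-Laplace priors of Lassas et al.~\cite{LSS09}, under which the wavelet coefficients are independent Laplace variables.

Agapiou et al.~\cite{ADH21} developed a contraction theory for these priors, and obtained minimax rates in the white noise model after a suitable rescaling. Results for diffusions, densities and inverse problems followed \cite{GR22,G23,AW24}. Binary classification was treated by Giordano \cite{G25}, whose theorem is the subject of this article, and then, with a hierarchical prior and $L^1$-loss, by Dolmeta and Giordano \cite{DG25}. The proof in \cite{G25} goes through the general testing theorem for posterior contraction \cite[Theorem 8.9]{GvdV17}. Its hypotheses are checked using a decentering inequality, a small ball estimate, the metric entropy of Besov balls, and a bound on the prior mass of a sieve. The last of these rests on Talagrand's two-level concentration inequality; see \cite[Proposition 2.15]{ADH21}. Tests can be avoided in the white noise model \cite{DFG24}, where the posterior is a product measure, and for fractional posteriors \cite{BPY19}, where the likelihood is tempered. Neither case covers the usual posterior in classification.

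Another route to posterior asymptotics is due to Walker \cite{W04}. It covers the parameter space by small sets and asks that the square roots of their prior masses be summable. Walker already used products of intervals to prove consistency for series priors, and versions giving rates appear in \cite{WLP07,Z06}. Closest to our argument is the work of Jiang \cite{J14}. He derives from minimax tests a finite-sample bound in terms of powers of prior masses, and applies it to binary regression with finitely many independent log-odds, obtaining rates that are optimal up to a logarithmic factor.

Here we show that this route leads to a short proof of the theorem of \cite{G25}, for every $\alpha>d$ and with no logarithmic loss (Theorem \ref{Theo:Main}). Our main contribution is a choice of boxes for which a single numerical series controls both the summability condition and the prior mass near the truth (Lemma \ref{Lem:Boxes}). We combine it with a variant of the bounds of Walker and Jiang, proved directly by one application of H\"older's inequality (Lemma \ref{Lem:OneSet}). No result from Bayesian asymptotics or from the theory of Laplace measures is invoked. Proposition \ref{Prop:Counter}, which is independent of this proof, shows that one hypothesis in \cite{G25} needs a correction. Section \ref{Sec:Discussion} comments on the method, and Section \ref{Sec:Proofs} contains the proofs.

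\section{Binary classification with Besov-Laplace priors}

\subsection{Preliminaries and notation}\label{Sec:Notation}

We keep the setting of \cite{G25}. Fix $d\in\N$ and $\alpha>d$. We denote by $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ the norm and inner product of $L^2(\cube)$, and by $\|\cdot\|_\infty$ the supremum norm. We work with an orthonormal basis $\{\psi_{lr}: l\in\N,\ r=1,\dots,2^{ld}\}$ of compactly supported, boundary-corrected wavelets of regularity greater than $\alpha$; see \cite[Chapter 4.3]{GN16}. Constants hidden in $\lesssim$ and $\gtrsim$ depend only on $\alpha$, $d$ and the basis. The space $B^\alpha_{11}=B^\alpha_{11}(\cube)$ has norm
$$
 \|w\|_{B^\alpha_{11}}=\sum_{l=1}^\infty\sum_{r=1}^{2^{ld}}
 2^{l(\alpha-d/2)}|\langle w,\psi_{lr}\rangle_2|.
$$

We use two classical facts from analysis. First, the wavelets at a given level have supports with bounded overlap, so that
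\begin{equation}\label{Eq:Local}
 \sup_{x\in\cube}\sum_{r=1}^{2^{ld}}|\partial^\beta\psi_{lr}(x)|
 \lesssim 2^{l(|\beta|+d/2)},\qquad l\in\N,\quad |\beta|\le\alpha.
\end{equation}
The main theorem needs only the case $\beta=0$. Since $\alpha>d$, this case also shows that the elements of $B^\alpha_{11}$ have uniformly convergent wavelet series, and we identify them with their continuous versions.

Second, if $h\in B^\alpha_{11}$ and $G$ is $C^\infty$ on an open interval containing the range of $h$, then $G\circ h\in B^\alpha_{11}$. This is the composition theorem for bounded Besov functions \cite[Theorem 2.87]{BCD11}, restricted to the cube. As in \cite{G25}, it serves only to transfer the smoothness assumption from the true surface to its log-odds.

\subsection{Likelihood, prior and posterior}\label{Sec:Model}

The data $\Dn=\{(Y_i,X_i)\}_{i=1}^n$ are independent pairs with
\begin{equation}\label{Eq:Obs}
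 X_i\sim\mu,\qquad Y_i|X_i\sim\textnormal{Bernoulli}(f(X_i)),
\end{equation}
where $\mu$ has a Lebesgue density on $\cube$ bounded below by some $c_\mu>0$. Expectation under \eqref{Eq:Obs} is written $E^{(n)}_f$. Let $H(z)=e^z/(1+e^z)$ be the logistic link. For $w\in C(\cube)$, put $f_w=H\circ w$ and
$$
 L_w=\prod_{i=1}^n f_w(X_i)^{Y_i}(1-f_w(X_i))^{1-Y_i}.
$$
The likelihood $L_w$ is the density of $\Dn$, when $f=f_w$, with respect to the measure $\nu=(\textnormal{counting measure}\otimes\mu)^{\otimes n}$.

Set
$$
 \eps_n=n^{-\frac{\alpha}{2\alpha+d}},\qquad
 N=n\eps_n^2=n^{\frac{d}{2\alpha+d}},\qquad
 \sigma_l=N^{-1}2^{-l(\alpha-d/2)},
$$
and consider the random series
\begin{equation}\label{Eq:Wn}
 W_n=\sum_{l=1}^\infty\sum_{r=1}^{2^{ld}}\sigma_lW_{lr}\psi_{lr},
 \qquad W_{lr}\iid\textnormal{Laplace},
\end{equation}
the Laplace density being $e^{-|z|}/2$. Almost surely $\max_r|W_{lr}|=O(l)$, so the series converges uniformly by \eqref{Eq:Local}. We write $\Pi$ for the law of $W_n$ on $C(\cube)$, suppressing its dependence on $n$. The law $\Pi_n$ of $f_{W_n}$ is the rescaled $(\alpha-d)$-regular Besov-Laplace prior of \cite{G25}. The posterior of the log-odds is
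\begin{equation}\label{Eq:Post}
 \Pi(A|\Dn)=\frac{\int_AL_w\,d\Pi(w)}{\int L_w\,d\Pi(w)},
 \qquad A\subseteq C(\cube)\ \textnormal{Borel},
\end{equation}
and the posterior $\Pi_n(\cdot|\Dn)$ of the surface is its image under $w\mapsto f_w$.

\section{Main results}\label{Sec:Main}

The following is the contraction theorem of \cite[Theorem 1]{G25}, together with a finite-sample bound.

\begin{theorem}\label{Theo:Main}
Let $\alpha>d$ and let $\Pi_n$ be the prior of Section \ref{Sec:Model}. Suppose that the data follow \eqref{Eq:Obs} with $f=f_0$, where $f_0\in B^\alpha_{11}$ takes values in $(0,1)$. Then $w_0:=H^{-1}\circ f_0$ belongs to $B^\alpha_{11}$, and for all $n\in\N$ and $M>0$,
\begin{equation}\label{Eq:Main}
 E^{(n)}_{f_0}\Pi_n\Big(f:\|f-f_0\|_2>Mn^{-\frac{\alpha}{2\alpha+d}}\,\Big|\,\Dn\Big)
 \le\exp\Big\{-\Big(\frac{c_\mu M^2}{5}-\|w_0\|_{B^\alpha_{11}}-C\Big)
 n^{\frac{d}{2\alpha+d}}\Big\},
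\end{equation}
where $C$ depends only on $\alpha$, $d$ and the wavelet basis. In particular, for every sufficiently large fixed $M$, the left-hand side tends to zero as $n\to\infty$.
\end{theorem}

The bound is uniform over ground truths whose log-odds lie in a ball of $B^\alpha_{11}$. The proof also applies to an arbitrary covariate distribution $\mu$, if $\|\cdot\|_2$ is replaced by $\|\cdot\|_{L^2(\mu)}$ and $c_\mu$ by $1$.

The hypothesis on the range of $f_0$ calls for a comment. The statement printed in \cite{G25} asks only that $\inf f_0>0$. Its proof, however, starts from the assertion that $H^{-1}\circ f_0\in B^\alpha_{11}$, which forces $f_0<1$ as well, because functions in $B^\alpha_{11}$ are bounded. Theorem \ref{Theo:Main} therefore covers every ground truth to which that proof applies. The next result shows that the statement is false if the condition $f_0<1$ is left out.

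\begin{proposition}\label{Prop:Counter}
Let $\alpha>d+4$ and $f_0(x)=1/(1+x_1)$, so that $f_0\in B^\alpha_{11}$ and $1/2\le f_0\le1$. Then, for every $M>0$ and uniformly over all values of the data,
$$
 \Pi_n\Big(f:\|f-f_0\|_2\le Mn^{-\frac{\alpha}{2\alpha+d}}\,\Big|\,\Dn\Big)\to0
 \qquad\text{as }n\to\infty.
$$
\end{proposition}

\section{Discussion}\label{Sec:Discussion}

The testing approach requires a set of small entropy that carries all but an exponentially small part of the prior mass. For Laplace priors, it is the construction of this set that calls for Talagrand's inequality. In the summability approach no such set is needed. Every box is kept, and is weighted by a power of its prior mass. Since the coefficients are independent, the total weight can be bounded one coefficient at a time.

The boxes are chosen as follows. Let $J$ be the level at which there are about $N=n\eps_n^2$ wavelets. We allow level $l$ to contribute about $\eps_n/(1+(l-J)^2)$ to the sup-norm diameter of a box. A coefficient at a level $l\le J$ then adds $O(1+J-l)$ to the logarithm of the total weight, and these terms sum to $O(N)$ with no logarithmic factor. Above level $J$, the condition $\alpha>d$ makes the sides of the box grow geometrically relative to the prior scale $\sigma_l$, so these levels also contribute $O(N)$.

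We have considered only the non-adaptive prior \eqref{Eq:Wn}. Lemma \ref{Lem:Boxes} does not involve the likelihood and is stated in the supremum norm, so it may be of use in other models, and for hierarchical priors such as those in \cite{G23,DG25}. We have not determined the contraction rate for surfaces that reach $0$ or $1$, nor whether the failure in Proposition \ref{Prop:Counter} also occurs for $d<\alpha\le d+4$.

\section{Proofs}\label{Sec:Proofs}

\subsection{Proof of Theorem \ref{Theo:Main}}

All diameters below refer to the supremum norm. We first bound the posterior mass of one small set. H\"older's inequality is used here in the same way as in the weak triangle inequality for R\'enyi divergences, e.g.~\cite{M17}.

\begin{lemma}\label{Lem:OneSet}
Let $A,A_0\subseteq C(\cube)$ be Borel sets of positive prior mass and diameter at most $\eta$. If $u\in A$, $w_0\in A_0$ and $f_0=f_{w_0}$, then
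$$
 E^{(n)}_{f_0}\Pi(A|\Dn)\le\Big(\frac{\Pi(A)}{\Pi(A_0)}\Big)^{2/5}
 \exp\Big\{\frac n5\Big(\eta^2-\|f_u-f_0\|^2_{L^2(\mu)}\Big)\Big\}.
$$
\end{lemma}

\begin{proof}
For all $v,w\in C(\cube)$,
\begin{equation}\label{Eq:Div}
 \int\frac{L_v^2}{L_w}\,d\nu\le e^{n\|v-w\|_\infty^2/4},
 \qquad
 \int\sqrt{L_vL_w}\,d\nu\le e^{-n\|f_v-f_w\|^2_{L^2(\mu)}/2}.
\end{equation}
Both integrals factorise, so it suffices to take $n=1$. The Bernoulli law with log-odds $z$ has mass function $e^{yz-b(z)}$, where $b(z)=\log(1+e^z)$ satisfies $b''\le1/4$. At a fixed covariate value, the sum over $y$ in the first integral is thus $e^{b(2v-w)-2b(v)+b(w)}\le e^{(v-w)^2/4}$. In the second, with $p=f_v(x)$ and $q=f_w(x)$, the Cauchy--Schwarz inequality bounds the sum by
$$
 \sqrt{pq}+\sqrt{(1-q)(1-p)}\le\sqrt{(p+1-q)(q+1-p)}\le1-(p-q)^2/2.
$$
Integrating against $\mu$ gives \eqref{Eq:Div}.

Let $m=\Pi(A)^{-1}\int_AL_w\,d\Pi(w)$ be the average likelihood over $A$, and let $m_0$ be the average over $A_0$. Since a probability is at most one, \eqref{Eq:Post} gives
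$$
 \Pi(A|\Dn)\le\Pi(A|\Dn)^{2/5}
 \le\Big(\frac{\Pi(A)}{\Pi(A_0)}\Big)^{2/5}\Big(\frac{m}{m_0}\Big)^{2/5}.
$$
By H\"older's inequality with weights $1/5,2/5,2/5$,
$$
 \int L_{w_0}\Big(\frac{m}{m_0}\Big)^{2/5}d\nu
 \le\Big(\int\frac{m^2}{L_u}\,d\nu\Big)^{1/5}
 \Big(\int\frac{L_{w_0}^2}{m_0}\,d\nu\Big)^{2/5}
 \Big(\int\sqrt{L_uL_{w_0}}\,d\nu\Big)^{2/5}.
$$
By Jensen's inequality, $m^2$ is at most the average of $L_w^2$ over $A$, and $1/m_0$ is at most the average of $1/L_w$ over $A_0$. Hence \eqref{Eq:Div} bounds each of the first two integrals on the right by $e^{n\eta^2/4}$, and the third by $\exp\{-n\|f_u-f_0\|^2_{L^2(\mu)}/2\}$. The claim follows since $3/20\le1/5$.
\end{proof}

Next we construct the sets to which Lemma \ref{Lem:OneSet} will be applied.

\begin{lemma}\label{Lem:Boxes}
There is a constant $K$, depending only on $\alpha$, $d$ and the basis, with the following property. For every $n\in\N$ there is a countable family $\Acal$ of Borel subsets of $C(\cube)$, whose union has prior mass one, such that:
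\begin{enumerate}
\item[(i)] every $A\in\Acal$ has diameter at most $K\eps_n$;
\item[(ii)] $\sum_{A\in\Acal}\Pi(A)^{2/5}\le e^{KN}$;
\item[(iii)] every $w_0\in B^\alpha_{11}$ lies in some $A_0\in\Acal$ with
$\Pi(A_0)\ge\exp\{-(K+2\|w_0\|_{B^\alpha_{11}})N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first a single coefficient. For $t>0$, divide $\R$ into the intervals $I_j(t)=[(2j-1)t,(2j+1)t)$, $j\in\Z$, and let $q_j(t)$ be their Laplace probabilities. A translation by $2jt$ multiplies the Laplace density by at least $e^{-2|j|t}$, and every $z\in I_j(t)$ has $|z|\ge|j|t$. Therefore
$$
 e^{-2|j|t}(1-e^{-t})\le q_j(t)\le e^{-|j|t}.
$$
Put $g(t)=\log\frac{1+e^{-2t/5}}{1-e^{-2t/5}}$. Summing a geometric series, and noting that $1-e^{-t}\ge e^{-g(t)}$, we get
\begin{equation}\label{Eq:OneDim}
 \sum_{j\in\Z}q_j(t)^{2/5}\le e^{g(t)},
 \qquad
 q_j(t)\ge e^{-2|z|-g(t)}\quad\text{for all }z\in I_j(t).
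\end{equation}

Let $J$ be the integer with $2^{Jd}\le N<2^{(J+1)d}$, and choose the half-widths
$$
 t_l=s_{l-J},\qquad\text{where}\qquad s_k=\frac{2^{k(\alpha-d)}}{1+k^2},\quad k\in\Z.
$$
Then
\begin{equation}\label{Eq:Series}
 S:=\sum_{l=1}^\infty2^{ld}g(t_l)\le N\sum_{k\in\Z}2^{kd}g(s_k)\lesssim N.
\end{equation}
Indeed, the last series does not depend on $n$, and it converges. As $k\to-\infty$ we have $g(s_k)=O(|k|)$. As $k\to+\infty$ we have $g(s_k)=O(e^{-2s_k/5})$, and $s_k$ grows geometrically because $\alpha>d$.

Write $z_{lr}(w)=\langle w,\psi_{lr}\rangle_2/\sigma_l$; under $\Pi$ these are independent Laplace variables. Let $\Acal$ consist of the boxes
$$
 A_{\mathbf j}=\{w\in C(\cube):z_{lr}(w)\in I_{j_{lr}}(t_l)\text{ for all }l,r\},
 \qquad\text{with}\qquad
 \Pi(A_{\mathbf j})=\prod_{l,r}q_{j_{lr}}(t_l),
$$
where $\mathbf j=(j_{lr})$ ranges over the countably many integer arrays with finitely many non-zero entries. Since $\sum_{l,r}\Pi(z_{lr}\notin I_0(t_l))=\sum_l2^{ld}e^{-t_l}<\infty$, their union has prior mass one by the Borel--Cantelli lemma.

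(i) If $v$ and $w$ lie in the same box, then $|z_{lr}(v)-z_{lr}(w)|\le2t_l$ for all $l,r$. By \eqref{Eq:Local},
$$
 \|v-w\|_\infty\lesssim\sum_{l=1}^\infty2^{ld/2}\sigma_lt_l
 =\frac{2^{-J(\alpha-d)}}{N}\sum_{l=1}^\infty\frac1{1+(l-J)^2}
 \lesssim N^{-\alpha/d}=\eps_n.
$$

(ii) By \eqref{Eq:OneDim}, the sum of $\Pi(A_{\mathbf j})^{2/5}$ over the arrays that vanish above level $\ell$ is at most
$$
 \prod_{l\le\ell}\prod_{r}\sum_{j\in\Z}q_j(t_l)^{2/5}\le e^S.
$$
Let $\ell\to\infty$ and use \eqref{Eq:Series}.

(iii) By the definition of $\sigma_l$, we have $\sum_{l,r}|z_{lr}(w_0)|=N\|w_0\|_{B^\alpha_{11}}<\infty$. As $t_l\to\infty$, only finitely many $z_{lr}(w_0)$ fall outside $I_0(t_l)$, so $w_0$ lies in some $A_0\in\Acal$. Multiplying the lower bounds in \eqref{Eq:OneDim} gives $\Pi(A_0)\ge\exp\{-2N\|w_0\|_{B^\alpha_{11}}-S\}$, and we use \eqref{Eq:Series} again.
\end{proof}

We can now prove the theorem. Since $H^{-1}$ is smooth on $(0,1)$, the composition theorem of Section \ref{Sec:Notation} gives $w_0\in B^\alpha_{11}$. Take $\Acal$ and $A_0$ from Lemma \ref{Lem:Boxes}, and let $U=\{w:\|f_w-f_0\|_2>M\eps_n\}$. Up to a set of prior, and hence posterior, mass zero, $U$ is covered by the boxes of positive prior mass that meet it. Each such box contains a point $u$ with $\|f_u-f_0\|^2_{L^2(\mu)}\ge c_\mu M^2\eps_n^2$. Applying Lemma \ref{Lem:OneSet} with $\eta=K\eps_n$ to each of them and summing,
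\begin{align*}
 E^{(n)}_{f_0}\Pi(U|\Dn)
 &\le e^{(K^2-c_\mu M^2)N/5}\,\Pi(A_0)^{-2/5}\sum_{A\in\Acal}\Pi(A)^{2/5}\\
 &\le\exp\Big\{\Big(K^2+7K+4\|w_0\|_{B^\alpha_{11}}-c_\mu M^2\Big)\frac N5\Big\}.
\end{align*}
This implies \eqref{Eq:Main} with $C=(K^2+7K)/5$.\qed

\subsection{Proof of Proposition \ref{Prop:Counter}}

We use the familiar principle that a set of very small prior mass has small posterior mass, cf.~\cite{C08}. Here the prior mass is small because $f_w$ can be close to $f_0$ only if $w$ imitates the singularity of $H^{-1}(f_0(x))=-\log x_1$.

For $T\ge d$, the event that $|W_{lr}|\le lT$ for all $l,r$ fails with probability at most $\sum_l2^{ld}e^{-lT}\lesssim e^{-T}$. On this event, by \eqref{Eq:Local} and since $\alpha>d+4$, the series \eqref{Eq:Wn} converges in $C^4(\cube)$, and $\|W_n\|_{C^4}\lesssim(T/N)\sum_ll\,2^{-l(\alpha-d-4)}\lesssim T/N$. Thus, setting $\|w\|_{C^4}=\infty$ for $w\notin C^4$, there is $c>0$ such that for all large $n$,
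\begin{equation}\label{Eq:Tail}
 \Pi(w:\|w\|_{C^4}>R)\lesssim e^{-cNR},\qquad R\ge1.
\end{equation}
In particular, $\Pi(w:\|w\|_\infty\le1)\ge1/2$ for large $n$. We always have $L_w\le1$, and $L_w\ge(1+e)^{-n}\ge4^{-n}$ when $\|w\|_\infty\le1$. So for large $n$, whatever the data,
\begin{equation}\label{Eq:Crude}
 \Pi(A|\Dn)\le2\cdot4^n\,\Pi(A)\qquad\text{for all Borel sets }A.
\end{equation}

Let $V=\{w:\|f_w-f_0\|_2\le M\eps_n\}$ and $\tau=\eps_n^{3/5}$, with $n$ so large that $10\tau\le1$. Take $w\in V\cap C^4$; all $o(\cdot)$ terms below are uniform in $w$. Write $x=(x_1,x')$, where $x'$ is absent if $d=1$. A change of variables gives
$$
 \int_\tau^{2\tau}\int_{[0,1]^{d-1}}\sum_{j=1}^5(f_w-f_0)^2(js,x')\,dx'\,ds\le5M^2\eps_n^2.
$$
Hence there are $s\in[\tau,2\tau]$ and $x'$ such that
$$
 |(f_w-f_0)(js,x')|\le\sqrt5M\eps_n\tau^{-1/2}=\sqrt5M\eps_n^{7/10}=o(\tau),
 \qquad j=1,\dots,5.
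$$
Since $e^{-w}=1/f_w-1$ and $f_0\ge1/2$, it follows that $e^{-w(js,x')}=js+o(\tau)$, and so $w(js,x')=-\log s-\log j+o(1)$. The fourth difference of these five values is
$$
 \sum_{i=0}^4(-1)^i\binom4i w((i+1)s,x')
 =\log\frac{2^4\cdot4^4}{3^6\cdot5}+o(1)=\log\frac{4096}{3645}+o(1).
$$
Its absolute value is at most $s^4\|\partial_1^4w\|_\infty$. Therefore, for large $n$, every $w\in V$ satisfies $\|w\|_{C^4}\gtrsim\tau^{-4}=\eps_n^{-12/5}$. By \eqref{Eq:Tail}, \eqref{Eq:Crude} and $N=n\eps_n^2$, for some $c'>0$,
$$
 \Pi(V|\Dn)\lesssim4^n\exp\{-c'n\eps_n^{-2/5}\}.
$$
The right-hand side does not depend on the data and tends to zero.\qed

\end{document}
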